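\documentclass[twocolumn]{autart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{frontmatter}

\title{Sums of Stabilizing Stage Costs in Discounted Economic MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strong Discounted Strict Dissipativity (SDSD) guarantees asymptotic stability of infinite-horizon discounted economic MPC. Since it involves the optimal value function, it need not survive when stage costs are added. In this paper we ask which costs are sums of SDSD costs. We first consider controllable linear systems with $m$ independent inputs, quadratic costs, strictness in both states and inputs, and any discount factor in $]0,1[$. We prove that every discounted strictly dissipative cost, stabilizing or not, is a sum of two costs with deadbeat optimal feedback if $m$ is even, and of three if $m\geq3$ is odd. Neither number can be lowered, and for $m=1$ no number suffices in general. These facts follow from a complete description of the closed-loop poles which the summands of a given cost can have. In the same setting, SDSD is preserved by addition exactly for single-input systems of order at most two. For continuous nonlinear problems on compact sets, two SDSD summands suffice under a robust stabilizability assumption. Explicit examples illustrate the results.
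\end{abstract}

\end{frontmatter}

\section{Introduction}

Economic Model Predictive Control (MPC) optimizes a performance criterion which is dictated by the application. This criterion is often a weighted sum of several objectives, so it matters whether stability guarantees for the individual objectives carry over to the sum.

Without discounting, the answer is simple. Stability rests on \emph{strict dissipativity}~\cite{Amrit,Diehl}, an inequality which is linear in the stage cost and the storage function. Costs which are strictly dissipative at the same steady state can therefore be added~\cite[Theorem~4.6]{GKM}. The difficulties studied in~\cite{GKM} arise when the steady states differ.

With a discount factor, the corresponding linear inequality is \emph{Discounted Strict Dissipativity} (DSD)~\cite{GMKW}, which yields stability only together with further conditions~\cite{Gaitsgory,Postoyan}. Zanon and Gros~\cite{ZG} added a second inequality and proved that the resulting \emph{Strong Discounted Strict Dissipativity} (SDSD) implies asymptotic stability. Their second inequality contains the optimal value function, and so does the necessary and sufficient condition later given in~\cite{deBrusse} for the linear quadratic case. The value function of a sum is in general not the sum of the value functions. This raises a question which, to our knowledge, has not been studied: \emph{what remains of SDSD when costs satisfying it are added?}

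In this paper, we show that, as a rule, only DSD remains. For controllable linear systems with $m\geq2$ independent inputs, every quadratic DSD cost is a sum of quadratic SDSD costs whose optimal policies are deadbeat. Here strictness is understood in both states and inputs, and costs may contain cross terms. The worst-case number of summands is two for even $m$ and three for odd $m$. More precisely, we determine, for every $m$ and every number of summands, all closed-loop characteristic polynomials which the summands of a given cost can have. We also identify the controllable linear systems for which the quadratic SDSD costs form a convex set. For $m\geq2$ they are not even a finite union of convex sets, so no exact stability test can be convex in the cost. Finally, we prove a decomposition into two summands for continuous, robustly stabilizable nonlinear systems with compact constraints.

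It is classical that a single discounted problem can have complicated optimal dynamics~\cite{BM}; our concern is how such behavior arises from stabilizing parts. The parity of $m$ has a precedent in number theory. Extending a result of Vaserstein~\cite{Vaserstein}, Wang~\cite{Wang} showed that an integer matrix of even size is a sum of two integer matrices with any prescribed common determinant, whereas odd sizes require a divisibility condition on the entries. The congruence behind our necessary condition is the same. Sufficiency needs a different argument, because our summands are polynomial matrices subject to symmetry, positivity and degree constraints.

The rest of the paper proceeds as follows. Section~\ref{sec:prelim} recalls the dissipativity concepts and translates quadratic costs into polynomial matrices. Section~\ref{sec:main} contains the decomposition theorems and their consequences for stability tests. Examples are given in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusions}.

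\section{Preliminaries}
\label{sec:prelim}

Let $x_+=f(x,u)$, with $x\in\RR^n$, $u\in\RR^m$ and constraint $(x,u)\in\mathbb{Z}$. The steady state of interest is the origin, and all stage costs $L$ vanish there. The discount factor $\gamma\in\,]0,1[$ is fixed throughout. The value function is
\begin{align}
\label{eq:ocp}
V_L(x_0):=\min_{u_0,u_1,\ldots}\ \sum_{k=0}^\infty\gamma^kL(x_k,u_k).
\end{align}
For a function $\lambda$ of the state we write
\begin{align*}
\partial\lambda(x,u):=\lambda(x)-\gamma\lambda(f(x,u)).
\end{align*}
If $\gamma^k\lambda(x_k)\to0$, adding $\partial\lambda$ to $L$ adds $\lambda(x_0)$ to the sum in~\eqref{eq:ocp}.

\subsection{A Brief Summary on Discounted Dissipativity}

As usual, $\mathcal{K}$ denotes the continuous, strictly increasing functions on $[0,\infty[$ which vanish at zero, and $\mathcal{K}_\infty$ the unbounded ones.

\begin{Definition}[\cite{GMKW,ZG}]
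Consider the inequalities
\begin{subequations}
\label{eq:sdsd}
\begin{align}
&L(x,u)+\partial\lambda(x,u)\geq\rho(\|x\|),\label{eq:sdsd1}\\
&L(x,u)+\lambda(x)-\lambda(f(x,u))\nonumber\\
&\qquad+(\gamma-1)V_L(f(x,u))\geq\rho(\|x\|)\label{eq:sdsd2}
\end{align}
\end{subequations}
on $\mathbb{Z}$, where $\rho\in\mathcal{K}$ and $\lambda$ is bounded on bounded sets, and continuous and zero at the origin. The cost $L$ is \emph{DSD} if some such pair $(\lambda,\rho)$ satisfies~\eqref{eq:sdsd1}, and \emph{SDSD} if some pair satisfies both inequalities.
\end{Definition}

For compact constraints and a bounded value function which is continuous at the origin, SDSD implies asymptotic stability~\cite[Theorem~2]{ZG}. We return to that setting in Section~\ref{sec:nonlinear}. Until then we work in the linear quadratic setting, where the summands are much more constrained because they must be quadratic too.

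\begin{Assumption}
\label{ass:lq}
The dynamics are $f(x,u)=Ax+Bu$, with $(A,B)$ controllable and $\mathrm{rank}\,B=m$, and $\mathbb{Z}=\RR^{n+m}$. Stage costs are quadratic forms in $(x,u)$. The minimum in~\eqref{eq:ocp} is over trajectories with $\sum_k\gamma^k(\|x_k\|^2+\|u_k\|^2)<\infty$.
\end{Assumption}

For positive-definite $L$, the last requirement only excludes trajectories of infinite cost. We denote by $\cD$ the set of costs for which a quadratic form $\lambda$ makes the left-hand side of~\eqref{eq:sdsd1} positive definite in $(x,u)$. We denote by $\cS\subseteq\cD$ the set of costs for which one quadratic form $\lambda$ does so for both inequalities. The set $\cD$ is a convex cone, so sums of elements of $\cS$ lie in $\cD$.

We will use Heymann's lemma~\cite{Heymann} in the following form. Every real monic polynomial of degree $n$ is the characteristic polynomial of some $F=A+BK$ such that $(F,Bv)$ is controllable for some $v\in\RR^m$. In particular, $F$ is cyclic.

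\subsection{Quadratic Costs and Polynomial Matrices}

This subsection adapts the classical frequency-domain description of quadratic costs~\cite{Willems} to our needs.

Fix integers $\kappa_1,\ldots,\kappa_m\geq0$ with sum $n$. All polynomials have real coefficients unless stated otherwise, and $M^*(p):=M(-p)^\top$. Let $\cV$ be the space of polynomial rows $b$ with $\deg b_j\leq\kappa_j$, so that $\dim\cV=n+m$. A matrix $M$ is \emph{admissible} if its rows belong to $\cV$. In that case we set
\begin{align*}
M(\infty):=\lim_{p\to\infty}M(p)\Delta(p)^{-1},
\end{align*}
where $\Delta(p):=\mathrm{diag}((1+p)^{\kappa_j})$.

Let $\cH$ be the space of $m\times m$ polynomial matrices $\Psi=\Psi^*$ with $\deg\Psi_{ij}\leq\kappa_i+\kappa_j$. For $\Psi\in\cH$, the Hermitian matrix
\begin{align*}
\Psi^\circ(\omega):=\big((\Delta^*)^{-1}\Psi\Delta^{-1}\big)(\ii\omega)
\end{align*}
extends continuously to the compact set $\RR\cup\{\infty\}$. The polynomial $\det\Psi$ is even, has degree at most $2n$, and satisfies $\det\Psi^\circ(\omega)=\det\Psi(\ii\omega)/(1+\omega^2)^n$. We write $\cH_+$ for the open convex cone of all $\Psi\in\cH$ with $\Psi^\circ\succ0$ on $\RR\cup\{\infty\}$.

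The spectral factorization theorem~\cite{Youla} states that a real polynomial matrix $\Psi=\Psi^*$ which is positive definite on the imaginary axis can be written as
\begin{align}
\label{eq:factor}
\Psi=N^*N,
\end{align}
with $N$ real, square, polynomial, and invertible for $\mathrm{Re}\,p\geq0$. If $\Psi\in\cH_+$, the diagonal of~\eqref{eq:factor} shows that $N$ is admissible. Moreover, $N(\infty)$ is invertible because $\Psi^\circ(\infty)=N(\infty)^\top N(\infty)$.

We write $\gcd M$ for the greatest common divisor of the entries of $M$, defined up to a constant. At each $p\in\CC$, at least one factor in~\eqref{eq:factor} is invertible. Comparing orders of vanishing gives
\begin{align}
\label{eq:gcd}
\gcd\Psi=\eta\eta^*,&&\eta:=\gcd N.
\end{align}
All roots of $\eta$ have negative real part, so $\eta$ and $\eta^*$ are coprime.

The link with discrete time is the map
\begin{align*}
z(p):=\gamma^{-1/2}\,\frac{1+p}{1-p},&&z(-p)=\frac{1}{\gamma z(p)},
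\end{align*}
which takes the open left half-plane conformally onto the disc $|z|<\gamma^{-1/2}$. For a polynomial $\chi(z)$ we set $\hat\chi(p):=(1-p)^{\deg\chi}\chi(z(p))$.

Finally, to $F=A+BK$ we associate its characteristic polynomial $\chi$ and its $m$-th invariant factor $\delta$, where the minimal polynomial is counted first. By controllability, no eigenvalue of $F$ has geometric multiplicity above $m$. The roots of $\delta$ are the eigenvalues which attain this bound. In particular, $\delta=1$ if $m\geq2$ and $F$ is cyclic.

\begin{Lemma}
\label{lem:dictionary}
Let Assumption~\ref{ass:lq} hold and let $\kappa_j\geq1$ be the controllability indices. There is a linear map $L\mapsto\Psi_L$ from the quadratic costs onto $\cH$ such that the following are equivalent:
\begin{itemize}
\item[(a)] $L\in\cD$;
\item[(b)] $\Psi_L\in\cH_+$;
\item[(c)] $L=\|C(u-Kx)\|^2+\partial V$, where $C$ is invertible, $V$ is a quadratic form and $\sqrt\gamma(A+BK)$ is Schur.
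\end{itemize}
In this case $V=V_L$, and $u=Kx$ is the unique optimal policy. The polynomials $\chi_L,\delta_L$ of $F_L:=A+BK$ satisfy, for some $c>0$,
\begin{align}
\label{eq:dictionary}
\det\Psi_L=c\,\hat\chi_L\hat\chi_L^*,&&\gcd\Psi_L=\hat\delta_L\hat\delta_L^*.
\end{align}
\end{Lemma}
\begin{pf}
Changes of coordinates and a preliminary feedback preserve quadratic costs and the similarity class of the closed loop. We may therefore assume Brunovsk\'y form~\cite{Kailath}: the states are $\xi_{j,l}$ for $0\leq l<\kappa_j$, the inputs are $\xi_{j,\kappa_j}$, and $\xi_{j,l}^+=\xi_{j,l+1}$.

Let $Z_0(z)$ be the $(n+m)\times m$ matrix whose column $j$ has $z^l$ in position $(j,l)$, $0\leq l\leq\kappa_j$, and zeros elsewhere. If $H$ is the symmetric matrix of $L$, we define
\begin{align*}
Z(p)&:=Z_0(z(p))\,\mathrm{diag}((1-p)^{\kappa_j}),&\Psi_L&:=Z^*HZ.
\end{align*}
The rows of $Z$ form a basis of $\cV$. The matrices $a^*b+b^*a$, with $a,b\in\cV$, span $\cH$, so the map is onto.

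For a suitable polynomial matrix $X$ we have $[I\ 0]Z=(1-p)X$ and $[A\ B]Z=\gamma^{-1/2}(1+p)X$. Hence $\Psi_{\partial\lambda}=0$ for every quadratic form $\lambda$. The map $\lambda\mapsto\partial\lambda$ is injective, since every state can be steered to the origin. As $\dim\cH=mn+m(m+1)/2$, the kernel of $L\mapsto\Psi_L$ has dimension $n(n+1)/2$. It thus consists exactly of the forms $\partial\lambda$.

(a)$\Rightarrow$(b). We may assume $H\succ0$, and $Z$ has full column rank on $\CC\cup\{\infty\}$.

(b)$\Rightarrow$(c). Take $N$ from~\eqref{eq:factor} and write $N=[C_0\ C]Z$ with constant $C_0,C$. The state rows of $Z(1)$ vanish and $N(1)$ is invertible, so $C$ is invertible. With $K:=-C^{-1}C_0$, the form $L-\|C(u-Kx)\|^2$ lies in the kernel, hence equals some $\partial V$.

Let $F:=A+BK$ and $D(z):=[-K\ I]Z_0(z)$. Eliminating variables along each chain shows that $zI-F$ is unimodularly equivalent to $\mathrm{diag}(I_{n-m},D(z))$; see~\cite[Chapter~6]{Kailath}. Thus $\det D=\chi$ and $\gcd D=\delta$. Since
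\begin{align*}
N(p)=C\,D(z(p))\,\mathrm{diag}((1-p)^{\kappa_j}),
\end{align*}
we get $\det N=\hat\chi\det C$. This polynomial has degree $n$ and all its roots in the open left half-plane, so $\sqrt\gamma F$ is Schur. The same formula gives $\gcd N=\hat\delta$, and~\eqref{eq:dictionary} follows from~\eqref{eq:factor}--\eqref{eq:gcd}.

(c)$\Rightarrow$(a). Choose a quadratic form $W$ with $W(x)-\gamma W(Fx)>0$ for $x\neq0$. Then $\partial W$ is positive definite on the kernel of $\|C(u-Kx)\|^2$. Therefore $\|C(u-Kx)\|^2+t\,\partial W$ is positive definite for small $t>0$.

Under (c), the objective in~\eqref{eq:ocp} equals $V(x_0)+\sum_k\gamma^k\|C(u_k-Kx_k)\|^2$. This identifies $V$ and $K$.
\hfill\qed
\end{pf}

The next lemma is a routine Lyapunov argument, close to~\cite[Theorem~2]{ZG} and~\cite[Theorem~2]{deBrusse}.

\begin{Lemma}
\label{lem:schur}
Let Assumption~\ref{ass:lq} hold and $L\in\cD$. Then $L\in\cS$ if and only if $F_L$ is Schur.
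\end{Lemma}
\begin{pf}
With $W:=V_L+\lambda$, the left-hand sides of~\eqref{eq:sdsd} are
\begin{align*}
\|C(u-Kx)\|^2+W(x)-\theta W(Ax+Bu),&&\theta\in\{\gamma,1\}.
\end{align*}
Suppose that both are positive definite, and put $u=Kx$. As $\sqrt\gamma F_L$ is Schur, the case $\theta=\gamma$ shows that $W$ is positive definite. The case $\theta=1$ then shows that $F_L$ is Schur. Conversely, if $F_L$ is Schur, take for $W$ a small positive multiple of a quadratic Lyapunov function.
\hfill\qed
\end{pf}

We call $L\in\cD$ \emph{deadbeat} if $F_L$ is nilpotent. By Lemma~\ref{lem:schur}, deadbeat costs belong to $\cS$.

\section{Sums of SDSD Costs}
\label{sec:main}

We first solve a decomposition problem for polynomial matrices. From it we deduce which closed-loop poles the summands of a cost can have, and how many SDSD summands are needed. We then discuss convexity, the nonlinear case, and the consequences for stability tests.

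The construction rests on a simple mechanism. A cost which heavily penalizes only $m-1$ signals leaves one input direction almost free, and an arbitrarily weak additional term decides how that direction is used. This is enough to place all closed-loop poles. When two such costs are added, the heavy penalties can cover all directions, and the weak terms lose their effect. The work lies in matching a \emph{given} cost exactly.

\subsection{Summands with Prescribed Determinants}

In this subsection $m\geq2$ and $r:=m-1$. The heavy penalties are provided by the following lemma.

\begin{Lemma}
\label{lem:split}
Let $M$ be an admissible $2r\times m$ matrix with $\mathrm{rank}\,M(\infty)=m$ and $\mathrm{rank}\,M(p)\geq r$ for all $p\in\CC$. Then there is a real orthogonal matrix $O$ such that both $r\times m$ halves of $OM$ have rank $r$ on $\CC\cup\{\infty\}$.
\end{Lemma}
\begin{pf}
Call $G\in\CC^{r\times2r}$ \emph{bad} if $\mathrm{rank}\,GM(p)<r$ for some $p\in\CC\cup\{\infty\}$. Let $\Sigma$ consist of $\infty$ and the finitely many points at which $\mathrm{rank}\,M(p)<m$. For each $p\in\Sigma$, the condition $\mathrm{rank}\,GM(p)<r$ defines a proper algebraic set of matrices $G$.

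For $p\notin\Sigma$, the linear map $G\mapsto GM(p)$ is onto $\CC^{r\times(r+1)}$, where the matrices of rank below $r$ have codimension two. The variety of pairs $(p,G)$ with $p\notin\Sigma$ and $\mathrm{rank}\,GM(p)<r$ therefore has dimension at most $1+(2r^2-2)<2r^2$. Its projection lies in a proper algebraic subset of $\CC^{r\times2r}$. Hence some nonzero complex polynomial $Q$ vanishes on all bad matrices.

Choose invertible $r\times r$ matrices $G',G''$ with $Q([G'\ G''])\neq0$. Then $Q(G'[I\ \ T])$ and $Q(G''[-T^\top\ I])$ are nonzero polynomials in $T$, so there is a real $T$ at which neither vanishes. Badness is invariant under invertible left factors, so $[I\ \ T]$ and $[-T^\top\ I]$ are not bad. Their row spaces are orthogonal complements. Orthonormal bases of these two spaces give the rows of $O$.
\hfill\qed
\end{pf}

\begin{theorem}[Prescribed Determinants]
\label{thm:det}
Let $m\geq2$, $\Psi\in\cH_+$ and $d:=\gcd\Psi$. Let $q_1,q_2$ be even polynomials of degree $2n$ which are positive on the imaginary axis. There exist $\varepsilon>0$ and $\Psi_1,\Psi_2\in\cH_+$ with
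\begin{align*}
\Psi=\Psi_1+\Psi_2,&&\det\Psi_i=\varepsilon q_i,
\end{align*}
if and only if $d$ divides $q_1-(-1)^mq_2$.
\end{theorem}
\begin{pf}
If $\Psi_1+\Psi_2=\Psi$, then $\Psi_1\equiv-\Psi_2$ modulo $d$, so that
\begin{align}
\label{eq:congruence}
\det\Psi_1\equiv(-1)^m\det\Psi_2\pmod d.
\end{align}
This proves necessity. For sufficiency we construct a decomposition into singular summands near which~\eqref{eq:congruence} is the only constraint on the determinants.

\emph{Step 1: singular summands.} Write $d=\eta\eta^*$ as in~\eqref{eq:gcd}. The matrix $\Psi_0:=\Psi/d$ belongs to $\cH_+$ for the indices $\kappa_j-\deg\eta\geq0$. It vanishes nowhere on $\CC$ and is singular at only finitely many points. Hence there is $v\in\RR^m$ with $\Psi_0(p)v\neq0$ for all $p\in\CC$.

Choose a real constant $(m-2)\times m$ matrix $S$ of full row rank with $Sv=0$; it is empty if $m=2$. Scale it so that $\Psi_0-S^\top S$ is still in $\cH_+$, and let $N_0$ be the factor~\eqref{eq:factor} of this difference. The $2r\times m$ matrix
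\begin{align*}
M_0:=\begin{bmatrix}N_0\\ S\end{bmatrix}
\end{align*}
satisfies $M_0^*M_0=\Psi_0$. It has rank $m$ at infinity and for $\mathrm{Re}\,p\geq0$. For every $p\in\CC$, its kernel lies in the two-dimensional space $\ker S$ and does not contain $v$. Thus $\mathrm{rank}\,M_0(p)\geq r$.

Let $M_a,M_b$ be the halves obtained by applying Lemma~\ref{lem:split} to $M_0$, and set
\begin{align}
\label{eq:M}
M:=\begin{bmatrix}\eta M_a\\ \eta^*M_b\end{bmatrix}.
\end{align}
This matrix is admissible for the original indices, satisfies $M^*M=\Psi$, and has rank $m$ at infinity. Since $\eta$ and $\eta^*$ have no common root, it has rank at least $r$ everywhere. A second application of Lemma~\ref{lem:split} yields halves $M_1,M_2$ of $OM$, of rank $r$ on $\CC\cup\{\infty\}$, with
\begin{align*}
\Psi=\Phi_1+\Phi_2,&&\Phi_i:=M_i^*M_i.
\end{align*}

\emph{Step 2: the kernels.} Define the polynomial columns $\nu_1,\nu_2$ by requiring, for all rows $b$,
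\begin{align*}
b\,\nu_i=\det\begin{bmatrix}M_i\\ b\end{bmatrix}.
\end{align*}
Then $M_i\nu_i=0$, and $\nu_i(p)\neq0$ for all $p\in\CC$. Let $a_1,\ldots,a_r$ be the rows of $M_1$, and put $y_j:=a_j\nu_2$. We need three facts.

(F1) \emph{The map $b\mapsto b\nu_i$ takes $\cV$ onto the polynomials of degree at most $n$.} The degree bound is clear. If $b\nu_i=0$, then $b=cM_i$ for a rational row $c$. As $M_i$ has full row rank at each finite point, $c$ has no poles. As $b\Delta^{-1}=cM_i\Delta^{-1}$ and $M_i(\infty)$ has full row rank, $c$ is bounded, hence constant. The kernel thus has dimension $r$, and the image has dimension $n+m-r=n+1$.

(F2) \emph{Some $y_j$, say $y_1$, has degree exactly $n$.} The coefficient of $p^n$ in $y_j$ is the determinant of $M_2(\infty)$ with the row $a_j(\infty)$ appended. These determinants cannot all vanish, since $M_2(\infty)$ has rank $r$ and $M(\infty)$ has rank $m$.

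(F3) \emph{The greatest common divisor of $y_1,\ldots,y_r$, $y_1^*,\ldots,y_r^*$ divides $d$.} Let $\mathrm{Re}\,p_0\geq0$. Since $M_0(p_0)$ has rank $m$, the vectors $M_a\nu_2$ and $M_b\nu_2$ do not both vanish at $p_0$. Also $\eta(p_0)\neq0$. By~\eqref{eq:M}, the order of vanishing of $M\nu_2$ at $p_0$ is at most that of $\eta^*$, which equals that of $d$. Now $OM\nu_2=(y_1,\ldots,y_r,0,\ldots,0)^\top$, so the same bound holds for some $y_j$. By reflection, for $\mathrm{Re}\,p_0\leq0$ it holds for some $y_j^*$.

\emph{Step 3: the determinant map is a submersion.} Let $\cW$ be the vector space of pairs $(w_1,w_2)$ of even polynomials of degree at most $2n$ such that $d$ divides $w_1-(-1)^mw_2$. By~\eqref{eq:congruence},
\begin{align*}
\Gamma(E):=\big(\det(\Phi_1+E),\ \det(\Phi_2-E)\big)
\end{align*}
is a polynomial map from $\cH$ to $\cW$, and $\Gamma(0)=0$. For all rows $a,b$,
\begin{align*}
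\det(\Phi_i+a^*b)=\det\left(\begin{bmatrix}M_i\\ a\end{bmatrix}^*\begin{bmatrix}M_i\\ b\end{bmatrix}\right)=b\,\nu_i\nu_i^*a^*.
\end{align*}
The adjugate of $\Phi_i$ is therefore $\nu_i\nu_i^*$, and the derivative of $\Gamma$ at zero is
\begin{align*}
\Gamma'(E)=\big(\nu_1^*E\nu_1,\ -\nu_2^*E\nu_2\big).
\end{align*}
We claim that $\Gamma'$ is onto $\cW$. By (F1), for $0\leq l\leq n$ we can take $E=b^*b$ with $b\nu_1=p^l$. Hence the first component of $\Gamma'$ attains every even polynomial of degree at most $2n$. It remains to attain the pairs $(0,w)\in\cW$.

For such a pair $d$ divides $w$, so by (F3) there are polynomials $\beta_j,\beta_j'$ with
\begin{align*}
w=\sum_{j=1}^r\big(y_j^*\beta_j+y_j\beta_j'\big).
\end{align*}
Reduce all of them except $\beta_1'$ modulo $y_1$, and absorb the quotients in $\beta_1'$. By (F2) the reduced ones have degree below $n$. Then $\deg(y_1\beta_1')\leq2n$, so $\deg\beta_1'\leq n$. Averaging with $w^*=w$ gives
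\begin{align*}
w=\sum_{j=1}^r\big(y_j^*\zeta_j+\zeta_j^*y_j\big),&&\zeta_j:=\frac{\beta_j+(\beta_j')^*}{2},
\end{align*}
with $\deg\zeta_j\leq n$. By (F1) there are $b_j\in\cV$ with $b_j\nu_2=\zeta_j$. Since $a_j\nu_1=0$, the matrix
\begin{align*}
E:=-\sum_{j=1}^r\big(a_j^*b_j+b_j^*a_j\big)\in\cH
\end{align*}
satisfies $\Gamma'(E)=(0,w)$. This proves the claim.

\emph{Step 4: positivity.} The matrices $\Phi_i^\circ$ have $r$ positive eigenvalues at each point of the compact set $\RR\cup\{\infty\}$. For all $E$ in a neighborhood $\mathcal{U}$ of zero, $(\Phi_1+E)^\circ$ and $(\Phi_2-E)^\circ$ therefore have at least $r$ positive eigenvalues there.

By Step~3 and the implicit function theorem, $\Gamma(\mathcal{U})$ contains a neighborhood of zero in $\cW$. As $(q_1,q_2)\in\cW$, for small $\varepsilon>0$ there is $E\in\mathcal{U}$ with $\Gamma(E)=\varepsilon(q_1,q_2)$. Put $\Psi_1:=\Phi_1+E$ and $\Psi_2:=\Phi_2-E$. Then $\det\Psi_i^\circ>0$ on $\RR\cup\{\infty\}$, so the remaining eigenvalue is positive as well. Hence $\Psi_i\in\cH_+$.
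\hfill\qed
\end{pf}

\subsection{Closed-Loop Poles of the Summands}

For a monic polynomial $\chi$ of degree $n$, define the polynomial
\begin{align*}
\chi^\sharp(z):=z^n\chi(z)\,\chi\big(1/(\gamma z)\big).
\end{align*}
Its nonzero roots come in the reciprocal pairs $\mu$, $1/(\gamma\mu)$ familiar from optimal growth theory~\cite{LL}. Our main result reads as follows.

\begin{theorem}[Poles of the Summands]
\label{thm:poles}
Let Assumption~\ref{ass:lq} hold and $L\in\cD$. Let $\chi_1,\ldots,\chi_\ell$, with $\ell\geq2$, be real monic polynomials of degree $n$ with all roots in $|z|<\gamma^{-1/2}$. Consider decompositions
\begin{align}
\label{eq:decomposition}
L=\sum_{i=1}^\ell L_i,&&L_i\in\cD,&&\chi_{L_i}=\chi_i.
\end{align}
\begin{itemize}
\item[(a)] If $m\geq2$ and $\ell=2$, one exists if and only if $\delta_L$ divides $\chi_1^\sharp-(-1)^mc\,\chi_2^\sharp$ for some $c>0$.
\item[(b)] If $m\geq2$ and $\ell\geq3$, one always exists.
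\item[(c)] If $m=1$, one exists if and only if $\chi_L^\sharp=\sum_ic_i\chi_i^\sharp$ for some $c_1,\ldots,c_\ell>0$.
\end{itemize}
\end{theorem}
\begin{pf}
The polynomials
\begin{align}
\label{eq:q}
q_i:=\hat\chi_i\hat\chi_i^*=\gamma^{n/2}(1-p)^{2n}\chi_i^\sharp(z(p))
\end{align}
are even, have degree $2n$, and are positive on the imaginary axis. The roots of $q_i$ in the left half-plane determine $\chi_i$.

By Lemma~\ref{lem:dictionary}, a decomposition~\eqref{eq:decomposition} exists if and only if $\Psi_L=\sum_i\Psi_i$ with $\Psi_i\in\cH_+$ and each $\det\Psi_i$ a positive multiple of $q_i$. Indeed, given such $\Psi_i$, choose any preimages $L_1,\ldots,L_{\ell-1}$ and let $L_\ell$ be the remainder. For $m=1$ this is statement (c).

For (a), Theorem~\ref{thm:det} and~\eqref{eq:dictionary} give the condition that $\hat\delta_L\hat\delta_L^*$ divide $q_1-(-1)^mcq_2$ for some $c>0$. The latter polynomial is even and $\hat\delta_L,\hat\delta_L^*$ are coprime, so divisibility by $\hat\delta_L$ is equivalent. By~\eqref{eq:q}, this is the stated condition.

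For (b) we use induction on $\ell$. Choose $K$ such that $A+BK$ is cyclic with characteristic polynomial $\chi_\ell$. Put $L':=\|C(u-Kx)\|^2$ with $C$ invertible. For small $t>0$ we have $L-tL'\in\cD$, and we take $L_\ell:=tL'$. If $\ell>3$, the induction hypothesis applies to $L-tL'$.

If $\ell=3$, by (a) it suffices to achieve $\delta_{L-tL'}=1$. We have $\Psi_{L'}=N^*C^\top CN$, where $N$ is independent of $C$ and $\det N\not\equiv0$. Two non-proportional choices of $C^\top C$ give matrices which are linearly independent over the rational functions. For at least one of them, $\Psi_{L'}$ is independent of $\Psi_L$. Then $\Psi_L(p)$ and $\Psi_{L'}(p)$ are linearly dependent at only finitely many $p$. Since $\delta_{L'}=1$, the matrix $\Psi_{L'}$ vanishes nowhere. Each of these points is therefore a zero of $\Psi_L-t\Psi_{L'}$ for at most one $t$. For all other small $t>0$, we have $\delta_{L-tL'}=1$ by~\eqref{eq:dictionary}.
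\hfill\qed
\end{pf}

In particular, if $m\geq2$ and $F_L$ has distinct eigenvalues, then $\delta_L=1$ and the poles of two summands can be chosen independently. We next specialize to stable poles.

\begin{theorem}[Number of Summands]
\label{thm:number}
Let Assumption~\ref{ass:lq} hold and $L\in\cD$.
\begin{itemize}
\item[(a)] If $m$ is even, $L$ is a sum of two deadbeat costs.
\item[(b)] If $m\geq3$ is odd, $L$ is a sum of three deadbeat costs. It is a sum of two costs in $\cS$ if all roots of $\delta_L$ lie in $|z|<1$. It is not if $\delta_L$ has a real root $\mu$ with $|\mu|\geq1$.
\item[(c)] If $m=1$ and $F_L$ has a real eigenvalue $\mu$ with $|\mu|\geq1$, then $L$ is not a finite sum of costs in $\cS$.
\end{itemize}
For every system satisfying Assumption~\ref{ass:lq} there is $L\in\cD$ with $\delta_L(1)=0$. Hence the worst-case number of summands from $\cS$ is exactly two in case (a), three in case (b), and infinite in case (c).
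\end{theorem}
\begin{pf}
The statements on deadbeat costs follow from Theorem~\ref{thm:poles} with $\chi_i=z^n$, taking $c=1$ for even $m$. If all roots of $\delta_L$ lie in $|z|<1$, apply Theorem~\ref{thm:poles}(a) with $\chi_1=\chi_2=z^{n-\deg\delta_L}\delta_L$, and then Lemma~\ref{lem:schur}.

Now let $\mu$ be real with $1\leq|\mu|<\gamma^{-1/2}$, and let $\chi$ have all its roots in $|z|<1$. The points $\mu$ and $1/(\gamma\mu)$ lie on the same one of the half-lines $]-\infty,-1]$ and $[1,\infty[$, where $\chi$ has no root. Hence $\mu^{-n}\chi^\sharp(\mu)>0$. No positive combination of such polynomials $\chi^\sharp$ vanishes at $\mu$. The negative statements now follow from Theorem~\ref{thm:poles}(a), (c) and Lemma~\ref{lem:schur}.

Finally, in the coordinates of Lemma~\ref{lem:dictionary}, choose $K$ with $D(z)=\mathrm{diag}((z-1)^{\kappa_j})$. Then $L=\|u-Kx\|^2$ lies in $\cD\setminus\cS$ and satisfies $\delta_L(1)=0$.
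\hfill\qed
\end{pf}

\begin{Remark}
The phenomenon is not caused by indefinite costs. Adding a suitable $\partial\lambda_i$ to each summand makes it positive definite, and changes neither its optimal policy nor that of the sum. Thus, for even $m$, every gain $K$ with $\sqrt\gamma(A+BK)$ Schur is optimal for a sum of two positive-definite deadbeat costs.
\end{Remark}

\subsection{Convexity}

The set $\cS$ is a cone, so it is closed under addition exactly when it is convex. Theorem~\ref{thm:number}(c) leaves room for this to happen with a single input, and we now determine when it does.

\begin{theorem}[Convexity]
\label{thm:convex}
Let Assumption~\ref{ass:lq} hold. The set $\cS$ is convex if and only if $m=1$ and $n\leq2$. If $m\geq2$, the convex hull of $\cS$ is $\cD$, and $\cS$ is not a finite union of convex sets.
\end{theorem}
\begin{pf}
\emph{The case $m\geq2$.} The convex hull is $\cD$ by Theorem~\ref{thm:number}. By Heymann's lemma, choose $F=A+BK$ such that $\sqrt\gamma F$ is Schur, $F$ has an eigenvalue $\mu>1$, and $(F,Bv)$ is controllable for one, hence almost every, $v$.

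Given any $\ell$, choose pairwise non-parallel unit vectors $v_1,\ldots,v_\ell$ of this kind, and rows $K_i$ with $F+Bv_iK_i$ nilpotent. With $w:=u-Kx$ and $\varepsilon>0$, put
\begin{align*}
L_i:=\|w\|^2-(v_i^\top w)^2+\varepsilon(v_i^\top w-K_ix)^2.
\end{align*}
This equals $\|C_i(w-v_iK_ix)\|^2$ with $C_i=I-(1-\sqrt\varepsilon)v_iv_i^\top$, so $L_i$ is deadbeat.

For $i\neq j$ and $\varepsilon\to0$, the sum $L_i+L_j$ tends to $w^\top(2I-v_iv_i^\top-v_jv_j^\top)w$. The weight is positive definite, so this limit lies in $\cD$ and has closed loop $F$. By~\eqref{eq:dictionary} and continuity of roots, $F_{L_i+L_j}$ has an eigenvalue near $\mu$ for small $\varepsilon$. Then $L_i+L_j\notin\cS$ for all $i\neq j$, and a convex subset of $\cS$ contains at most one of the $L_i$. Since $\ell$ is arbitrary, finitely many convex subsets cannot cover $\cS$.

\emph{The case $m=1$.} Put
\begin{align*}
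s:=z+\frac1{\gamma z}=\frac{2}{\sqrt\gamma}\,\frac{1+p^2}{1-p^2}.
\end{align*}
The relation $\Psi_L(p)=(1-p^2)^ng_L(s)$ identifies $\cH$ linearly with the polynomials $g_L$ of degree at most $n$. We have $L\in\cD$ if and only if $g_L>0$ on $[-2\gamma^{-1/2},2\gamma^{-1/2}]$. In that case, by~\eqref{eq:dictionary}, the roots of $g_L$ are the numbers $\mu+1/(\gamma\mu)$ for the nonzero eigenvalues $\mu$ of $F_L$.

The map $z\mapsto s$ takes the annulus $1\leq|z|\leq\gamma^{-1/2}$ onto the filled ellipse
\begin{align*}
\cE:=\{\sigma+\ii\omega\,:\,\sigma^2/a^2+\omega^2/b^2\leq1\},
\end{align*}
where $a:=\gamma^{-1}+1$ and $b:=\gamma^{-1}-1$. It takes $0<|z|<1$ onto the complement of $\cE$. Since $\cE$ contains the interval above,
\begin{align}
\label{eq:ellipse}
L\in\cS\iff g_L(0)>0\text{ and }g_L\neq0\text{ on }\cE.
\end{align}

Let $n\leq2$ and $e:=1-b^2/a^2$. For $\xi\in[-a,a]$, the inequality
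\begin{align*}
(b^2/a^2)\sigma^2+\omega^2-b^2+e(\sigma-\xi)^2\leq0
\end{align*}
defines a closed disc with real center $c=e\xi$ and radius $R=\sqrt{b^2-e(1-e)\xi^2}>0$. The disc lies in $\cE$ and contains all points of $\cE$ with $\sigma=\xi$. Hence $\cE$ is the union of these discs.

A polynomial $g=g_0+g_1s+g_2s^2$ is positive at $c$ and has no root in the disc if and only if
\begin{align}
\label{eq:jury}
g(c\pm R)>0,&&g(c)>R^2g_2.
\end{align}
This is the second-order Schur--Cohn test applied to $t^2g(c+R/t)$. The inequalities~\eqref{eq:jury} are linear in $g$, so $\cS$ is convex by~\eqref{eq:ellipse}.

Let $n\geq3$ and $0<\tau<b^2/a$. Both polynomials
\begin{align*}
g_\pm(s):=(2a\pm s)\big((s\pm\tau)^2+b^2\big)
\end{align*}
satisfy the condition in~\eqref{eq:ellipse}. Their sum $4\big((a+\tau)s^2+a(\tau^2+b^2)\big)$ has imaginary roots of modulus below $b$. Hence $\cS$ is not convex.
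\hfill\qed
\end{pf}

The threshold $n\leq2$ is the same as for convexity of the set of monic Schur polynomials~\cite{FM}, although adding costs does not add their characteristic polynomials.

\subsection{The Nonlinear Case}
\label{sec:nonlinear}

We now drop Assumption~\ref{ass:lq} and consider compact constraints, as in~\cite{ZG}. Since the summands no longer have to be quadratic, a partition of unity replaces the algebra above, and the number of inputs plays no role. We require a continuous stabilizing policy with some room around it.

\begin{Assumption}
\label{ass:nl}
The set $\mathbb{Z}$ is compact and contains $(0,0)$. The map $f$ is continuous, $f(0,0)=0$ and $f(\mathbb{Z})\subseteq\mathbb{X}$, where $\mathbb{X}$ is the projection of $\mathbb{Z}$ on the state space. There are continuous functions $W:\mathbb{X}\to[0,\infty[$ and $\pi,v:\mathbb{X}\to\RR^m$, all zero at the origin, such that for every $x\in\mathbb{X}\setminus\{0\}$:
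\begin{itemize}
\item[(i)] $v(x)\neq0$ and $(x,\pi(x)\pm v(x))\in\mathbb{Z}$;
\item[(ii)] $W(f(x,u))<W(x)$ whenever $(x,u)\in\mathbb{Z}$ and $\|u-\pi(x)\|\leq2\|v(x)\|$.
\end{itemize}
\end{Assumption}

\begin{theorem}
\label{thm:nl}
Let Assumption~\ref{ass:nl} hold, and let $L$ be continuous and DSD with a continuous storage function. Then $L=L_++L_-$, where the costs $L_\pm$ are continuous and SDSD, have continuous value functions, and admit $\pi\pm v$ as optimal policies.
\end{theorem}
\begin{pf}
Replace $\lambda(x)$ in~\eqref{eq:sdsd1} by $\lambda(x)-\rho(\|x\|)/2$. With $\sigma:=\gamma\rho/2$ we obtain
\begin{align*}
\hat L:=L+\partial\lambda\geq\sigma(\|x\|)+\sigma(\|f(x,u)\|).
\end{align*}
Set $\theta_\pm(0,0):=1/2$ and, elsewhere on $\mathbb{Z}$,
\begin{align*}
\theta_\pm(x,u):=\frac{\|u-\pi(x)\mp v(x)\|^2}{2\|u-\pi(x)\|^2+2\|v(x)\|^2}.
\end{align*}
Then $\theta_++\theta_-=1$, so the costs $L_\pm:=\theta_\pm\hat L-\partial\lambda/2$ add up to $L$. They are continuous, because $0\leq\theta_\pm\leq1$ and $\hat L(0,0)=0$. The term $\theta_\pm\hat L$ is nonnegative and vanishes for $u=\pi(x)\pm v(x)$. This policy is therefore optimal, and $V_{L_\pm}=-\lambda/2$.

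Choose $\alpha\in\mathcal{K}_\infty$ with $W(x)\leq\alpha(\|x\|)$, and put $U:=\sigma(\alpha^{-1}(W))/10$. Then $0\leq U(x)\leq\sigma(\|x\|)/10$. For the cost $L_\pm$ and the storage function $\lambda/2+U$, the left-hand side of~\eqref{eq:sdsd2} is
\begin{align*}
G_\pm(x,u):=\theta_\pm(x,u)\hat L(x,u)+U(x)-U(f(x,u)).
\end{align*}
The left-hand side of~\eqref{eq:sdsd1} is at least as large, since $U\geq0$.

If $\|u-\pi(x)\|>2\|v(x)\|$, then $\theta_\pm\geq1/10$ and $G_\pm\geq\sigma(\|x\|)/10$. Otherwise, either $x\neq0$ and $G_\pm>0$ by (ii), or $(x,u)=(0,0)$ and $G_\pm=0$. Thus $G_\pm$ is continuous and nonnegative on the compact set $\mathbb{Z}$, and positive for $x\neq0$. It is consequently bounded below by a class $\mathcal{K}$ function of $\|x\|$.
\hfill\qed
\end{pf}

\subsection{Relationship with Existing Stability Conditions}

The conditions of~\cite{ZG}, \cite{Gaitsgory} and~\cite{deBrusse} all refer to the value function. One might hope to replace them by further dissipation inequalities, linear matrix inequalities or sum-of-squares conditions in which the cost enters linearly, as it does for $\gamma=1$. Theorem~\ref{thm:convex} limits what such conditions can achieve.

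Fix $A$, $B$ and $\gamma$ under Assumption~\ref{ass:lq}. Call a test \emph{convex} if it accepts $L$ exactly when there are auxiliary variables $\xi$, of any dimension, such that $(L,\xi)$ belongs to a given convex set. The costs accepted by a convex test form a convex set. For $m\geq2$, this has two consequences:
\begin{itemize}
\item a convex test which accepts all of $\cS$ accepts all of $\cD$, so it adds nothing to~\eqref{eq:sdsd1};
\item no finite family of convex tests, each sufficient for $L\in\cS$, accepts all of $\cS$.
\end{itemize}
An exact convex test exists only for $m=1$ and $n\leq2$, where it is given by~\eqref{eq:jury} for all $\xi\in[-a,a]$. In every other case an exact test must be nonconvex in the cost, as~\eqref{eq:sdsd2} is through $V_L$.

Our results are also consistent with the stability guarantees for discount factors close to one~\cite{Postoyan}. The threshold in those guarantees depends on the cost, whereas we fix $\gamma$ and let the cost vary.

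\section{Examples}
\label{sec:examples}

The following examples can be checked by hand.

\subsection{Linear Quadratic Regulator}

We take the example of~\cite{Gaitsgory,ZG},
\begin{align*}
A=\begin{bmatrix}2&0\\1&2\end{bmatrix},&&B=I,&&L=\|x\|^2+\|u\|^2,
\end{align*}
with $\gamma=1/4$. With $s=z+4/z$ one finds
\begin{align*}
\det\Psi_L=(1-p^2)^2(4s^2-36s+82).
\end{align*}
The roots $s=(9\pm\ii)/2$ give the closed-loop eigenvalues $1.131\pm0.253\,\ii$, to three decimals. The optimal policy is thus destabilizing.

Write $y:=Ax+u$ and define
\begin{align*}
L_1&:=\tfrac1{10}\big(2y_1+3y_2-5(x_1+x_2)\big)^2+\tfrac18(y_1+y_2)^2,\\
L_2&:=\tfrac14\big(2y_1-y_2-2(x_1-x_2)\big)^2+\tfrac1{10}(y_1-y_2)^2,\\
\lambda&:=\tfrac52x_1^2+x_1x_2+\tfrac32x_2^2.
\end{align*}
Expanding gives $L=(L_1+\partial\lambda)+L_2$. Setting the squares to zero yields the optimal closed loops of the two summands,
\begin{align*}
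F_1=5\begin{bmatrix}-1&-1\\1&1\end{bmatrix},&&F_2=2\begin{bmatrix}1&-1\\1&-1\end{bmatrix}.
\end{align*}
Both satisfy $F_i^2=0$. Each summand alone drives every state to the origin in two steps.

The role of parity is visible for $A=2I_m$, $B=I_m$, with the same form of cost and the same discount factor. Here $F_L=\mu I_m$ with $\mu=(9-\sqrt{17})/4\approx1.219$, so $\delta_L=z-\mu$. By Theorem~\ref{thm:number}, the least number of costs in $\cS$ which add up to $\|x\|^2+\|u\|^2$ is two for $m=2,4,\ldots$ and three for $m=3,5,\ldots$ For $m=1$ there is no such decomposition.

\subsection{An Example with Chaotic Optimal Dynamics}

Let $x_+=u$ on $\mathbb{Z}=[0,1]^2$, and let $\gamma\in\,]0,1[$ be arbitrary. Choose $\beta\in\,]0,1]$ with $\gamma4^\beta<1$, and set
\begin{align*}
L(x,u)=|u-4x(1-x)|^\beta.
\end{align*}
The unique optimal policy is the chaotic logistic map. Since $u^\beta\leq L(x,u)+4^\beta x^\beta$, the storage function $\lambda(x)=x^\beta$ gives
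\begin{align*}
L+\partial\lambda\geq(1-\gamma4^\beta)x^\beta,
\end{align*}
so $L$ is DSD. Assumption~\ref{ass:nl} holds with $W(x)=x$, $\pi(x)=x/2$ and $v(x)=x/8$. By Theorem~\ref{thm:nl}, $L$ is the sum of two continuous SDSD costs with optimal closed loops $x_+=5x/8$ and $x_+=3x/8$.

\section{Conclusions}
\label{sec:conclusions}

We have studied how SDSD behaves when stage costs are added. For controllable linear systems and quadratic costs, we characterized the closed-loop poles which the summands of a DSD cost can have. This gave the exact worst-case number of SDSD summands and showed that, with at least two independent inputs, the DSD costs are the convex hull of the SDSD costs. We also proved a decomposition into two summands for continuous, robustly stabilizable nonlinear problems on compact sets. With discounting, stability of a weighted sum of objectives must therefore in general be verified for the sum itself.

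Some questions remain open. Our quadratic summands generally contain cross terms and may be ill-conditioned, and we do not know what is attainable when either is restricted. For odd $m\geq3$, when $\delta_L$ has unstable roots but none of them is real, Theorem~\ref{thm:poles}(a) reduces the existence of two SDSD summands to a scalar polynomial problem, for which we have no closed-form solution.

\end{document}
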